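\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\T}{\mathcal{T}}
\begin{document}

\title{Minimax Horizon Dependence of $Q$ Learning from Trajectory Fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With continuous states, the cost of learning a Markov decision process (MDP) can grow very quickly with the horizon $H=1/(1-\gamma)$. Zhao and Lai \cite{zhao} estimate the optimal $Q$ function of a $d$ dimensional Lipschitz MDP from $\tilde O((H/\epsilon)^{d+2})$ samples by nearest neighbors, and ask whether the dependence on $H$ is optimal. We find the optimal exponent for every margin parameter $\kappa$, and show that it depends on the number $\ell$ of consecutive steps that are observed together. Up to an arbitrarily small change in the exponent, the sample complexity is $\epsilon^{-(d+2)}+(H/\epsilon)^\theta$ with
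$$\theta=\max\left\{2,\ \frac d\ell,\ \frac{d+2}{1+\kappa}\right\},$$
where the last entry is dropped if $\kappa>1$. If the behavior policy is unknown, then $\ell$ is replaced by $1$, even for a full trajectory. Our main result is the lower bound $d/\ell$. It shows that multi-step data are statistically necessary: with an action gap, each additional step up to $d/2$ saves a power of $H$. A multi-step method attains all of these exponents.
\end{abstract}

\section{Introduction}

Most nonparametric methods for MDPs apply a regression estimator to one-step transitions. This seems to lose nothing, since the one-step law determines the model. With continuous states, however, one transition can only be joined to another that starts at a nearby state. Each join introduces a small bias, and these biases add up over a horizon $H=1/(1-\gamma)$, where $\gamma$ is the discount factor.

Zhao and Lai \cite{zhao}, improving on Shah and Xie \cite{shah}, proposed two nearest neighbor methods of this kind for MDPs with Lipschitz rewards and transition densities. For accuracy $\epsilon$ in dimension $d$, the stated sample complexities are $\tilde O(H^{d+2}/\epsilon^{d+2})$ offline and $\tilde O(H^{d+3}/\epsilon^{d+2})$ online. The power of $\epsilon$ is optimal, and the power of $H$ was left open. Two features of their setting suggest room for improvement. Firstly, the bounds do not benefit from a separation between good and bad actions. Secondly, the algorithms receive a whole trajectory together with the behavior policy $\pi$, but their updates use single transitions and never refer to $\pi$.

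In this paper, we determine how much can be gained from each feature. We keep the assumptions of \cite{zhao} on the unit cube, and measure the separation of actions by the usual margin parameter $\kappa\geq 0$. To measure the value of consecutive observations, we let the $T$ samples arrive as independent fragments of $\ell$ steps. The case $\ell=1$ is the common model of independent transitions, and $\ell=\infty$ stands for the single trajectory of \cite{zhao}.

The paper makes the following contributions.
\begin{itemize}
\item For every $\ell<d/2$, we show that any estimator has worst case error at least $HT^{-\ell/d-o(1)}$. This holds even if $\pi$ is uniform, every policy mixes in constant time, and the optimal action is known and has a constant gap. The construction hides an effect that takes $\ell+1$ steps to appear.

\item If $\pi$ is unknown, then the error is at least $HT^{-1/d-o(1)}$ even for a full trajectory. Hence no margin condition can bring the horizon exponent of the methods in \cite{zhao} below $d$.

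\item We give a multi-step method that matches the lower bounds in the exponent, for all $d$, $\ell$ and $\kappa$. It needs no smoothness in the next state, no upper bound on densities or density ratios, and no mixing of the optimal policy.
\end{itemize}

For example, let $d=12$ and suppose that there is an action gap. The bound of \cite{zhao} has horizon exponent $14$. The optimal exponents for $\ell=1,2,3,4,6$ are $12,6,4,3,2$.

\section{Related Work}

\textbf{Horizon dependence and margin conditions.} For finite MDPs, the optimal horizon exponent is $3$ in general \cite{azar} and $2$ under mixing \cite{wangmix}. For Lipschitz MDPs, the lower bounds in \cite{shah,zhao} come from regression and do not involve $H$. Margin conditions originate in classification \cite{audibert}. They are known to reduce the regret of a greedy policy \cite{farahmand,hu,wangfast}, and we use this fact. To estimate $Q^*$, one must also evaluate that policy with the same accuracy. This is where $\ell$ enters.

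\textbf{Off-policy evaluation.} Multi-step importance weighting goes back at least to \cite{precup}. Doubly robust estimators reach the parametric rate if the $Q$ function and the stationary density ratio are estimated fast enough \cite{kallus}. Higher order debiasing permits any polynomial rate for bounded density ratios \cite{shi}. In our class, these ratios need be neither bounded nor smooth. Jia et al.\ \cite{jia} compare trajectories with independent transitions under general function approximation, and find that trajectories do not remove the worst case hardness. For Lipschitz MDPs we find a strict hierarchy.

\textbf{Functional estimation.} Lower bounds by moment matching were developed for nonsmooth functionals in \cite{lns,cailow}. The importance of knowing the sampling probabilities was shown by Robins and Ritov \cite{ritov}, and a bias of order $T^{-1/d}$ is familiar for matching estimators \cite{abadie}. Moment matching has been applied to unknown sampling probabilities in discrete problems \cite{ma,zeng}, and recently to variance estimation under a rough design \cite{aronow}. Our Theorems \ref{thm:unknown} and \ref{thm:margin} adapt these techniques. Theorem \ref{thm:fragment} needs a further idea, since fragments link different parts of the state space and the likelihood does not factor over cells.

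We are not aware of an earlier minimax bound for Lipschitz MDPs that depends on the fragment length.

\section{Preliminaries}

Let $(\mathcal S,\mathcal A,p,r,\gamma)$ be an MDP with $\mathcal S=[0,1]^d$, equipped with the maximum norm, and finite $\mathcal A$. Write $X_t=(S_t,A_t)$. Given the past and $X_t$, the law of $(R_t,S_{t+1})$ depends only on $X_t$. The state $S_{t+1}$ has density $p(\cdot|X_t)$, and $R_t=r(X_t)+W_t$ with conditionally centered noise $W_t$. Actions are drawn from a stationary behavior policy $\pi$. For a deterministic policy $\nu$, define
\begin{equation*}
\T q(x)=r(x)+\gamma\int p(y|x)\max_a q(y,a)dy,\qquad
\T_\nu q(x)=r(x)+\gamma\int p(y|x)q(y,\nu(y))dy.
\end{equation*}
The optimal $Q$ function is the fixed point $Q^*$ of $\T$. Let $V^*(s)=\max_aQ^*(s,a)$ and $\Delta(s,a)=V^*(s)-Q^*(s,a)$.

\begin{ass}\label{ass:main}
For positive constants $R,L_r,\sigma,C_p,\pi_0,c$ and an integer $m\geq1$:

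(a) $0\leq r\leq R$, and $r(\cdot,a)$ is $L_r$-Lipschitz;

(b) $W_t$ is conditionally subgaussian with parameter $\sigma^2$;

(c) $|p(y|s,a)-p(y|s',a)|\leq L_p(y)\norm{s-s'}$, with $\int L_p(y)dy\leq C_p$;

(d) $\pi(a|s)\geq\pi_0$ for all $s,a$;

(e) The $m$ step density under $\pi$ satisfies $p_\pi^m(y|s,a)\geq c$ for all $y,s,a$.
\end{ass}

These are the conditions of \cite{zhao} for bounded state spaces, whose two geometric conditions hold automatically on the cube. By (e), there is a unique stationary state density $f_\pi$, and $f_\pi\geq c$. Condition (c) concerns only the current state, so $f_\pi$ can be very irregular.

\begin{ass}\label{ass:margin}
(Margin) For constants $\kappa\geq0$ and $C_\Delta>0$, all $x$ and all $t>0$, a state $S'\sim p(\cdot|x)$ satisfies
\begin{equation*}
\mathbb P\left(0<\Delta(S',a)\leq t\text{ for some }a\right)\leq(C_\Delta t)^\kappa.
\end{equation*}
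\end{ass}

With $\kappa=0$ this is no restriction. The value $\kappa=1$ is typical when action values cross with nonzero slope. If all nonzero values of $\Delta$ exceed $1/C_\Delta$, then the assumption holds for every $\kappa$, and we speak of an action gap. On the cube, $\kappa>1$ forces one action to be optimal everywhere (Lemma \ref{lem:constant}).

For finite $\ell$, the data are $\lfloor T/\ell\rfloor$ independent fragments
\begin{equation*}
(S_0,A_0,R_0,\ldots,S_{\ell-1},A_{\ell-1},R_{\ell-1},S_\ell),\qquad S_0\sim f_\pi.
\end{equation*}
For $\ell=\infty$, the data are one trajectory of $T$ steps with an arbitrary initial law. The learner knows $\gamma$ and the constants above, but not $p$, $r$ or $f_\pi$. Put $\ell_*=\ell$ if $\pi$ is known, and $\ell_*=1$ otherwise. Define
\begin{equation}
\theta=\begin{cases}\max\{2,\ d/\ell_*,\ (d+2)/(1+\kappa)\}&\text{if }\kappa\leq1,\\ \max\{2,\ d/\ell_*\}&\text{if }\kappa>1.\end{cases}
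\label{eq:theta}
\end{equation}

The minimax error $\epsilon^*(T,\gamma)$ is the infimum of all $\epsilon$ for which some estimator satisfies $\mathbb P(\|\hat Q-Q^*\|_\infty>\epsilon)\leq1/4$ under every MDP and behavior policy that meet the assumptions.

Constants, including those in $\lesssim$, $\asymp$, $O(\cdot)$ and ``large $T$'', may depend on $d,\ell,|\mathcal A|$ and the constants in the assumptions. In Theorems \ref{thm:fragment} and \ref{thm:unknown} they may also depend on $\eta$. They never depend on $\gamma$, so $H$ may grow with $T$ at any rate.

\section{Lower Bounds}\label{sec:lower}

Throughout this section, $\gamma\in[1/2,1)$, $\mathcal A=\{-1,1\}$, and
\begin{equation}
R=L_r=\sigma=C_p=m=1,\qquad \pi_0=c=1/4,\qquad C_\Delta=4.
\label{eq:constants}
\end{equation}
The bounds extend to every larger class. We start with the main result.

\begin{thm}\label{thm:fragment}
Let $\ell<d/2$, $\kappa\geq0$ and $\eta>0$. For large $T$,
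\begin{equation*}
\epsilon^*(T,\gamma)\gtrsim HT^{-\frac\ell d-\eta}.
\end{equation*}
This remains true if $\pi$ is known to be uniform, action $1$ is known to be optimal everywhere with a gap larger than $1/4$, and only the number $Q^*(0,1)$ is to be estimated.
\end{thm}

\begin{proof}
(Outline) Divide $\mathcal S$ into cells of width $h$ slightly below $T^{-1/d}$, and group the cells into $\ell$ layers. The action perturbs the state density inside the cells of layer $1$. This perturbation is passed to layer $2$, and so on, and from layer $\ell$ to the reward. The Lipschitz conditions cost a factor $h$ at each of these $\ell$ stages, so the value changes by order $Hh^\ell$. The whole chain takes $\ell+1$ transitions, and no fragment contains it.

The learner can still combine fragments that visit a common cell. We prevent this in two ways. Firstly, the stationary density is random within each cell, in such a way that joining two pieces of the chain gives zero on average. Secondly, the cells have hidden colors that set the strength of each stage. Two tables of strengths are chosen so that every other pattern, including those that move back and forth between layers, has the same average under both. The two likelihoods then agree exactly on an event of high probability. Appendix \ref{sec:pffragment} contains the full argument.
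\end{proof}

Since the optimal policy is given, Theorem \ref{thm:fragment} is also a lower bound for off-policy evaluation. The next theorem shows that long fragments help only if $\pi$ is available.

\begin{thm}\label{thm:unknown}
Let $\pi$ be unknown. For every $\ell\leq\infty$, $\kappa\geq0$, $\eta>0$ and large $T$,
\begin{equation*}
\epsilon^*(T,\gamma)\gtrsim HT^{-\frac1d-\eta}.
\end{equation*}
\end{thm}

The remaining terms of \eqref{eq:theta} are present in all of our data models.

\begin{thm}\label{thm:margin}
For every $\ell\leq\infty$, $\kappa\geq0$ and large $T$, even if $\pi$ is known,
\begin{equation*}
\epsilon^*(T,\gamma)\gtrsim T^{-\frac1{d+2}}+HT^{-\frac12}.
\end{equation*}
If $\kappa\leq1$, then also $\epsilon^*(T,\gamma)\gtrsim HT^{-\frac{1+\kappa}{d+2}}/\ln^3T$.
\end{thm}

These two theorems are proved in Appendices \ref{sec:pfunknown} and \ref{sec:pfmargin}.

\section{Multi-Step Method}\label{sec:method}

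We now construct an estimator that attains \eqref{eq:theta}. By Assumption \ref{ass:main}(c), $Q^*$ is determined stably by its averages over a fixed coarse partition. Only these averages are sensitive to $H$. We enumerate their possible values, compute a policy for each candidate, and evaluate the candidate with a Bellman update of very small bias.

Let $J=\min\{\ell_*,\lceil d/2\rceil\}$ and $N=\lceil\log_2T\rceil$. We use fragments of $J$ steps. For finite $\ell$, they are obtained by truncation. For $\ell=\infty$, they are cut from the trajectory, skipping $m\lceil2\ln T/c\rceil$ steps before each one. From these we form $N+(N+1)J$ disjoint batches, each of size $n\asymp T/\ln^2T$.

Choose three widths, all negative powers of two, with $h_0$ constant and
\begin{equation}
C_ph_0\leq\frac1{16}\left(\frac{\pi_0}2\right)^J,\qquad
h_1\asymp\left(\frac{\ln^3T}T\right)^{\frac1{d+2}},\qquad
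h_2\asymp\left(\frac{\ln^4T}T\right)^{\frac1d}.
\label{eq:widths}
\end{equation}
A block of level $i$ is the product of a dyadic cube of width $h_i$ and a single action. A function has level $i$ if it is constant on these blocks. For large $T$, each level refines the previous one.

Let $\mu$ be the stationary law of $X_t$, and let $E_i$ be conditional expectation under $\mu$ given the block of level $i$. For a label $Y$ computed from a fragment, $\hat E_i[Y]$ is the level $i$ function whose value on a block $B$ is the mean of $Y$ over the fragments of the current batch with $X_0\in B$. Empty means are zero.

Let $\Pi q$ be the level $0$ function obtained by taking the unweighted mean of $E_2q$ within each level $0$ block. The algorithm applies $\Pi$ only to level $2$ functions, for which no knowledge of $\mu$ is needed.

Lemma \ref{lem:span} gives an integer constant $C_Q$ with $\sup Q^*-\inf Q^*\leq C_Q$. Let $\mathcal U$ be the set of level $0$ functions with values in $\{0,1/T,2/T,\ldots,C_Q\}$. Its size is polynomial in $T$. For $u\in\mathcal U$, the first stage starts from $q_0=u$ and iterates
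\begin{equation}
q_{i+1}=u+(I-\Pi)\hat E_1\left[R_0+\gamma\max_aq_i(S_1,a)\right].
\label{eq:stage1}
\end{equation}

The second stage evaluates a pair $(u,\nu)$. Let $\rho_0=1$ and $\rho_j=\gamma^j\prod_{t=1}^j\mathbf 1(A_t=\nu(S_t))/\pi(A_t|S_t)$. Starting from $v_0=u$, round $i$ computes
\begin{align}
\hat g_{i,j}&=\hat E_2\left[\rho_j\big(R_j+\gamma v_i(S_{j+1},\nu(S_{j+1}))\big)-\sum_{k=0}^{j-1}\rho_{j-k}\,\hat g_{i,k}(X_{j-k})\right],\quad 0\leq j<J,\label{eq:stage2}\\
v_{i+1}&=u+(I-\Pi)\sum_{j<J}\hat g_{i,j}.\label{eq:stage2b}
\end{align}
The term $\hat g_{i,0}$ is an ordinary one-step update. Each later term reduces its bias by a factor of order $h_2$. These corrections are the memory terms of the Mori--Zwanzig expansion \cite{zwanzig}, which has been used to correct Galerkin approximations in molecular dynamics \cite{memory}. If $J=1$, then $\pi$ is not used.

\begin{algorithm}[h]
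\caption{Multi-Step $Q$ Estimation}\label{alg:main}
\begin{algorithmic}
\STATE Each value of $i$ in \eqref{eq:stage1}, and each pair $(i,j)$ in \eqref{eq:stage2}, has its own batch. The batches are shared by all $u$ and $\nu$.
\FOR{$u\in\mathcal U$}
\STATE Run \eqref{eq:stage1} for $i=0,\ldots,N-1$, and set $\hat q^u=q_N$
\STATE Let $\mathcal V_u$ consist of the greedy policy of $\hat q^u$ and the $|\mathcal A|$ constant policies
\FOR{$\nu\in\mathcal V_u$}
\STATE Run \eqref{eq:stage2} and \eqref{eq:stage2b} for $i=0,\ldots,N$, and set $\hat F^u_\nu=\Pi\sum_{j<J}\hat g_{N,j}-u$
\ENDFOR
\ENDFOR
\STATE Set $\hat w(x)=\max_{u\in\mathcal U,\nu\in\mathcal V_u}\{u(x)+H\min_{x'}\hat F^u_\nu(x')\}$ and $\hat z=\min_x\hat w(x)$
\STATE Let $\hat u\in\mathcal U$ be closest to $\hat w-\hat z$ in the supremum norm
\STATE Output: $\hat Q=\hat q^{\hat u}+\hat z$
\end{algorithmic}
\end{algorithm}

The definition of $\hat w$ uses MacQueen's lower bound on $Q^*$ in terms of a Bellman residual \cite{macqueen}. This bound is valid for every candidate, so the margin condition is needed only for the correct one.

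\begin{thm}\label{thm:upper}
Under Assumptions \ref{ass:main} and \ref{ass:margin}, for large $T$ and all $\gamma\in(0,1)$, with probability at least $1-2/T$ the output of Algorithm \ref{alg:main} satisfies
\begin{equation*}
\|\hat Q-Q^*\|_\infty\lesssim T^{-\frac1{d+2}}\ln T+HT^{-\frac1\theta}\ln^4T.
\end{equation*}
\end{thm}

The proof is in Appendix \ref{sec:pfupper}. For small $\epsilon$, the theorem gives the sample complexity
\begin{equation}
T=\tilde O\left(\frac1{\epsilon^{d+2}}+\frac1{\epsilon^\theta(1-\gamma)^\theta}\right).
\label{eq:complexity}
\end{equation}
In the setting of Section \ref{sec:lower}, Theorems \ref{thm:fragment}--\ref{thm:margin} show that $T\gtrsim\epsilon^{-(d+2)}+(H/\epsilon)^{\theta-\eta}$ is necessary for every $\eta>0$. Both exponents in \eqref{eq:complexity} are therefore optimal.

\section{Discussion}

\subsection{Comparison with \cite{zhao}}

For $d\geq2$, the optimal horizon exponents are as follows.
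\begin{center}
\begin{tabular}{l|ccc}
&$\kappa=0$&$\kappa=1$&$\kappa>1$\\\hline
$\pi$ unknown, or $\ell=1$&$d+2$&$d$&$d$\\
$\pi$ known, $2\leq\ell<d/2$&$d+2$&$(d+2)/2$&$d/\ell$\\
$\pi$ known, $\ell\geq d/2$ or a full trajectory&$d+2$&$(d+2)/2$&$2$
\end{tabular}
\end{center}

\begin{itemize}
\item No margin. The offline exponent $d+2$ of \cite{zhao} cannot be improved. This case needs only the classical construction in Theorem \ref{thm:margin}.

\item Methods that ignore $\pi$. Theorem \ref{thm:unknown} covers both algorithms of \cite{zhao}, under any tuning that does not use $\pi$. Their exponent is at least $d$, however well the actions are separated.

\item Methods that use $\pi$. From the same trajectory, Algorithm \ref{alg:main} halves the exponent of \cite{zhao} when $\kappa=1$, and makes it independent of $d$ when $\kappa>1$. For $d>2$, neither exponent can be reached from independent transitions.
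\end{itemize}

\subsection{Limitations}

Our bounds determine the exponents, but leave a factor $T^{o(1)}$ open. Algorithm \ref{alg:main} only serves to show what is statistically possible, since its running time is a polynomial of very high degree. We have not treated unbounded state spaces. Theorem \ref{thm:fragment} relies on $f_\pi$ being unknown and irregular, as the assumptions of \cite{zhao} allow. The rates may change if $f_\pi$ is known or smooth.

\section{Conclusion}

We have found the optimal horizon exponent for estimating $Q^*$ in Lipschitz MDPs on the cube, for every margin parameter and fragment length. When near ties between actions are common, the exponent of nearest neighbor $Q$ learning is optimal. When they are rare, the main cost comes from joining fragments. This cost falls with every additional step up to $d/2$, provided that the behavior policy is known.

\newpage
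\appendices

\section{Auxiliary Lemmas}

The first lemma removes the dependence on $\gamma$ from the Lipschitz bound used in \cite{shah,zhao}.

\begin{lem}\label{lem:span}
Under Assumption \ref{ass:main}, there are constants $C_Q$ and $L$ such that $\sup Q^*-\inf Q^*\leq C_Q$, and $Q^*(\cdot,a)$ and $V^*$ are $L$-Lipschitz.
\end{lem}
\begin{proof}
Let $V=V^*-\inf V^*$ and $\omega=\sup V$. A difference of two densities integrates to zero. Thus the Bellman equation shows that $Q^*(\cdot,a)$ and $V^*$ are $(L_r+C_p\omega)$-Lipschitz, and that $\sup Q^*-\inf Q^*\leq R+\omega$.

Since $r\geq0$ and $V^*\leq RH$,
\begin{equation*}
V^*(s)\geq\gamma^m\mathbb E_\pi[V^*(S_m)|S_0=s]\geq\mathbb E_\pi[V^*(S_m)|S_0=s]-mR.
\end{equation*}
Using (e) and taking the infimum over $s$, we get $\int V\leq mR/c$. If $\omega\geq L_r$, then $V\geq\omega/2$ within distance $1/(2+2C_p)$ of a maximizer. This set has volume at least $(2+2C_p)^{-d}$. Hence $\omega\leq\max\{L_r,2(2+2C_p)^dmR/c\}$.
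\end{proof}

The next lemma is the analogue of a known fact in classification \cite{audibert}.

\begin{lem}\label{lem:constant}
Under Assumptions \ref{ass:main} and \ref{ass:margin} with $\kappa>1$, some action is optimal at every state.
\end{lem}
\begin{proof}
Fix $a$. Apply Assumption \ref{ass:margin} to the last of $m$ steps and use (e). The set $\{s:0<\Delta(s,a)\leq t\}$ then has volume at most $(C_\Delta t)^\kappa/c$. Thus $\varphi_t=\min\{\Delta(\cdot,a)/t,1\}$ satisfies $\int|\nabla\varphi_t|\lesssim t^{\kappa-1}$, which tends to zero as $t\to0$. By the $L^1$ Poincar\'e inequality on the cube, the limit $\mathbf 1(\Delta(\cdot,a)>0)$ is almost everywhere constant. It cannot equal one for all $a$. So $\Delta(\cdot,a)=0$ almost everywhere for some $a$, and everywhere by continuity.
\end{proof}

All lower bounds use the method of two fuzzy hypotheses \cite{tsybakov}.

\begin{lem}\label{lem:fuzzy}
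Suppose that two priors on admissible instances give data distributions within total variation distance $1/4$. Suppose also that, for some $x,z$ and $\delta>0$, we have $Q^*(x)\leq z-\delta$ with probability at least $0.9$ under one prior, and $Q^*(x)\geq z+\delta$ with probability at least $0.9$ under the other. Then $\epsilon^*\geq\delta$.
\end{lem}
\begin{proof}
Otherwise, comparing $\hat Q(x)$ with $z$ gives a test whose error probabilities sum to at most $2(0.25+0.1)<3/4$. This contradicts the total variation bound.
\end{proof}

The following two lemmas provide the cancellations used in Theorem \ref{thm:fragment}.

\begin{lem}\label{lem:uz}
For every integer $D\geq1$, there is a random pair $(U,Z)\in[-1/2,1/2]\times\{-1,1\}$ such that $\mathbb E[Z]>0$, and $\mathbb E[Z(1+U)g(U)]=0$ for all polynomials $g$ of degree at most $D$.
\end{lem}
\begin{proof}
For $j=0,\ldots,D+1$, let $t_j=-1/2+j/(D+1)$. Give the point $(t_j,(-1)^j)$ a probability proportional to $\binom{D+1}j/(1+t_j)$. Then $\mathbb E[Z(1+U)g(U)]$ is a multiple of a finite difference of $g$ of order $D+1$, which is zero. Since $1/(1+t)=\int_0^1x^tdx$, $\mathbb E[Z]$ is a positive multiple of $\int_0^1x^{-1/2}(1-x^{1/(D+1)})^{D+1}dx>0$.
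\end{proof}

\begin{lem}\label{lem:tables}
For all integers $\ell,D\geq1$, there are an integer $n_c$ and two tables $\tau^\pm_i(k)\in[0,1]$, with $0\leq i\leq\ell$ and $1\leq k\leq n_c$, with the following property. For $e\in\{0,\ldots,D\}^{\ell+1}$, the two sums
\begin{equation*}
\Sigma^\pm(e)=\sum_{k=1}^{n_c}\prod_{i=0}^\ell\tau_i^\pm(k)^{e_i}
\end{equation*}
differ if and only if $e=(1,\ldots,1)$.
\end{lem}
\begin{proof}
Let $s_e(x)=\sum_{j=1}^Dx_j^e$. At a point of $(0,1)^D$ with distinct coordinates, the Jacobian of $(s_1,\ldots,s_D)$ is a rescaled Vandermonde matrix and is invertible. By the inverse function theorem, there are $x^+,x^-\in(0,1)^D$ with $s_1(x^+)\neq s_1(x^-)$ and $s_e(x^+)=s_e(x^-)$ for $e=0,2,3,\ldots,D$.

Index the table $\tau^\pm$ by pairs $k=(\varepsilon,j)$, where $\varepsilon\in\{+,-\}^{\ell+1}$ has product $\pm$, and $j\in\{1,\ldots,D\}^{\ell+1}$. Both tables have $n_c=2^\ell D^{\ell+1}$ indices. Set $\tau_i^\pm(k)=x^{\varepsilon_i}_{j_i}$. Then
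\begin{equation*}
\Sigma^+(e)-\Sigma^-(e)=\prod_{i=0}^\ell\left(s_{e_i}(x^+)-s_{e_i}(x^-)\right),
\end{equation*}
which proves the claim.
\end{proof}

Finally, we fix notation for the constructions. For an integer $1/h$, divide $\mathcal S$ into cubic cells of width $h$, and halve each cell along the first coordinate. Let $\psi=1$ on left halves and $\psi=-1$ on right halves. Let $\phi(s)$ be the distance from $s$ to the complement in $\mathbb R^d$ of the open left half of its cell. Then
\begin{equation*}
\max\phi=h/4,\qquad\phi(0)=0,\qquad\phi\psi=\phi,\qquad\int_B\psi=0,\qquad\int_B\phi=c_dh^{d+1}
\end{equation*}
for each cell $B$, where $c_d>0$ depends only on $d$. If $z$ is constant on cells and $|z|\leq1$, then $z\phi$ is $1$-Lipschitz, because $\phi$ vanishes on cell boundaries. For variables $Z_B$ indexed by cells, $Z(s)$ denotes the variable of the cell containing $s$.

\section{Proof of Theorem \ref{thm:fragment}}\label{sec:pffragment}

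Fix an integer $K\geq\ell/(d\eta)$, and apply Lemmas \ref{lem:uz} and \ref{lem:tables} with $D=K(\ell+1)$. Let $1/h$ be the smallest multiple of $\ell$ exceeding $C_0T^{(1+1/K)/d}$, where the constant $C_0$ is chosen below. Assign the cells to layers $1,\ldots,\ell$ of equal size.

\subsection{The two priors}

Independently for each cell $B$, draw $(U_B,Z_B)$ from Lemma \ref{lem:uz}, and draw an independent uniform color $k_B\in\{1,\ldots,n_c\}$. The two priors differ only in whether $\tau=\tau^+$ or $\tau=\tau^-$. Define
\begin{align*}
f(y)&=1+U(y)\psi(y),\\
w(s,y)&=\begin{cases}
\tau_0(k(y))&\text{if $y$ is in layer $1$},\\
\tau_i(k(y))\mathbf 1(k(s)=k(y))Z(s)\phi(s)&\text{if $s$ is in layer $i<\ell$ and $y$ in layer $i+1$},\\
0&\text{otherwise},
\end{cases}\\
b(s)&=\tau_\ell(k(s))Z(s)\phi(s)\mathbf 1(s\text{ is in layer }\ell).
\end{align*}
The MDP is given by
\begin{equation}
p(y|s,a)=f(y)+\frac a4\psi(y)w(s,y),\qquad r(s,a)=\frac12+\frac a4+b(s).
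\label{eq:hard}
\end{equation}
Rewards are Bernoulli and conditionally independent of the next state. The policy $\pi$ is uniform.

Since $U$ and $w(s,\cdot)$ are constant on cells, $p(\cdot|s,a)$ gives each cell mass $h^d$. Moreover, $p\geq1/4$, and Assumption \ref{ass:main}(c) holds with $L_p=1/4$. Thus Assumption \ref{ass:main} holds with the constants \eqref{eq:constants}. Averaging \eqref{eq:hard} over $a$ shows that $f_\pi=f$.

The function $\psi(\cdot)w(s,\cdot)$ integrates to zero on each cell. By Lemma \ref{lem:span}, for large $T$,
\begin{equation*}
Q^*(s,1)-Q^*(s,-1)=\frac12+\frac\gamma2\int\psi(y)w(s,y)V^*(y)dy\geq\frac12-\frac{Lh}2>\frac14.
\end{equation*}
So action $1$ is optimal, and Assumption \ref{ass:margin} holds for every $\kappa$.

\subsection{Separation of the values}

Start at $S_0=0$ and always take action $1$. Let $\lambda$ be the density of $(1-\gamma)\sum_{t\geq1}\gamma^{t-1}\mathrm{Law}(S_t)$. Then
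\begin{equation}
\frac{Q^*(0,1)}H=\frac34+\gamma\int b\lambda,\qquad
\lambda(y)=(1-\gamma)p(y|0,1)+\gamma\int\lambda(s)p(y|s,1)ds.
\label{eq:flow}
\end{equation}
Let $\mathcal S_{i,k}$ be the union of the cells with layer $i$ and color $k$. Put $x_{0,k}=1$, and $x_{i,k}=\gamma\int_{\mathcal S_{i,k}}Z\phi\lambda$ for $i\geq1$. By \eqref{eq:flow} and $\phi(0)=0$, on $\mathcal S_{i,k}$ we have $\lambda=f+\psi\,\tau_{i-1}(k)x_{i-1,k}/4$. Multiplying by $\gamma Z\phi$ and integrating gives
\begin{equation}
x_{i,k}=\gamma\alpha_{i,k}+\frac\gamma4\beta_{i,k}\tau_{i-1}(k)x_{i-1,k},
\label{eq:recursion}
\end{equation}
in which
\begin{equation*}
\alpha_{i,k}=c_dh^{d+1}\sum_{B\subset\mathcal S_{i,k}}Z_B(1+U_B),\qquad
\beta_{i,k}=c_dh^{d+1}\sum_{B\subset\mathcal S_{i,k}}Z_B.
\end{equation*}
Each of these is a sum of independent contributions from the $h^{-d}/\ell$ cells of layer $i$. By Lemma \ref{lem:uz}, their means are $0$ and $\bar\beta h$, with $\bar\beta=c_d\mathbb E[Z]/(\ell n_c)>0$. Their variances are $O(h^{d+2})$.

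By Chebyshev's inequality, with probability at least $0.9$, all $2\ell n_c$ variables are within $O(h^{1+d/2})$ of their means. Since $\gamma\int b\lambda=\sum_k\tau_\ell(k)x_{\ell,k}$, iterating \eqref{eq:recursion} on this event gives
\begin{equation}
\frac{Q^*(0,1)}H=\frac34+\left(\frac{\gamma\bar\beta h}4\right)^\ell\Sigma^\pm(1,\ldots,1)+O(h^{1+d/2}).
\label{eq:separation}
\end{equation}
The remainder is $o(h^\ell)$. By Lemma \ref{lem:tables} and $\gamma\geq1/2$, the separation condition of Lemma \ref{lem:fuzzy} holds with $\delta\asymp Hh^\ell$.

\subsection{Equality of the likelihoods}

Call two fragments adjacent if they visit a common cell. Let $\mathcal E$ be the event that every connected component of this graph has at most $K$ fragments.

In every instance, the cells visited are independent and uniform. Given one fragment, another is therefore adjacent to it with probability at most $(\ell+1)^2h^d$. If $\mathcal E$ fails, then the graph contains a tree on $K+1$ fragments. There are $O(T^{K+1})$ possible trees. Revealing the fragments of a tree from its root shows that each is present with probability at most $((\ell+1)^2h^d)^K$. Hence $\mathbb P(\mathcal E^c)\lesssim T^{K+1}h^{dK}$, which is at most $1/4$ for large enough $C_0$.

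\begin{lem}\label{lem:equal}
The likelihoods, averaged over the two priors, agree at every data set in $\mathcal E$.
\end{lem}
\begin{proof}
Fix such a data set. The likelihood of one fragment is
\begin{equation*}
2^{-\ell}f(S_0)\prod_{t=0}^{\ell-1}\left[f(S_{t+1})+\frac{A_t}4\psi(S_{t+1})w(S_t,S_{t+1})\right]\left[\frac{2+(2R_t-1)A_t}4+(2R_t-1)b(S_t)\right].
\end{equation*}
Multiply over the fragments and expand all brackets. In a term of the expansion, call a transition or a reward \emph{marked} if the second summand of its bracket was chosen. We show that each term has the same expectation under both priors.

Unless the term is identically zero, each mark has one of the following types.
\begin{itemize}
\item Type $0$ is a transition into layer $1$. It is attached to its destination cell.
\item Type $i$, for $1\leq i<\ell$, is a transition from layer $i$ to layer $i+1$. It is attached to both cells and forms an edge between them.
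\item Type $\ell$ is a reward in layer $\ell$. It is attached to the cell where the reward is received.
\end{itemize}
The edges divide the cells that carry marks into connected \emph{clusters}. The marks of a cluster come from fragments in one component of the adjacency graph. So a cluster has at most $D$ marks of each type. Also, each cell is visited at most $D$ times.

The term is a product of a function of the data alone, a function of the colors, and a function of the pairs $(U_B,Z_B)$. The last two are independent, and only the color factor involves $\tau$. The color factor vanishes unless each cluster has a single color. Its expectation is therefore a product over clusters, to which a cluster with $v$ cells and $e_i$ marks of type $i$ contributes $n_c^{-v}\Sigma^\pm(e)$. By Lemma \ref{lem:tables}, we are done unless some cluster has exactly one mark of each type.

Consider such a cluster. For $1\leq i\leq\ell$, its mark of type $i$ contains a factor $Z(s_i)\phi(s_i)$, where $s_i$ is a particular visit to a cell $B_i$ of layer $i$. If the transition into the visit $s_i$ is marked, then it has type $i-1$ and is attached to $B_i$. It is thus the unique mark of type $i-1$ in the cluster.

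Suppose that this happens for all $i$. Then $s_1$ occurs at time at least $1$, and $s_1,\ldots,s_\ell$ are consecutive visits of one fragment. So $s_\ell$ occurs at time at least $\ell$. This is impossible, since rewards are observed only up to time $\ell-1$.

Hence some $s_i$ is an initial state or is reached by an unmarked transition. In both cases the term contains $f(s_i)$. If $\phi(s_i)=0$, the term vanishes. Otherwise $f(s_i)=1+U_{B_i}$. No other mark contains $Z_{B_i}$, since it would be a second mark of type $i$ in the cluster. The term therefore depends on $(U_{B_i},Z_{B_i})$ through a factor
\begin{equation*}
Z_{B_i}(1+U_{B_i})g(U_{B_i}),
\end{equation*}
where $g$ is a polynomial of degree at most $D$ that comes from the other visits to $B_i$. By Lemma \ref{lem:uz} and independence, the term has expectation zero under both priors.
\end{proof}

The total variation distance between the two data distributions is thus at most $\mathbb P(\mathcal E^c)\leq1/4$. Lemma \ref{lem:fuzzy} and \eqref{eq:separation} give
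\begin{equation*}
\epsilon^*\gtrsim Hh^\ell\asymp HT^{-\frac\ell d-\frac\ell{dK}}\geq HT^{-\frac\ell d-\eta}.
\end{equation*}
This proves Theorem \ref{thm:fragment}.

\section{Proof of Theorem \ref{thm:unknown}}\label{sec:pfunknown}

Fix an integer $K\geq1/(d\eta)$, and let $1/h=\lceil4T^{(1+1/K)/d}\rceil$. Draw independent pairs $(U_B,Z_B)$ from Lemma \ref{lem:uz} with $D=K$. Let $p\equiv1$, let the initial state be uniform, and set
\begin{equation*}
\pi(1|s)=\frac{1+U(s)}2,\qquad r(s,1)=\frac34\pm Z(s)\phi(s),\qquad r(s,-1)=\frac14,
\end{equation*}
with Bernoulli rewards that are conditionally independent of the next state. The sign distinguishes the two priors. Both assumptions hold, with a gap larger than $1/4$.

For every $\ell$, the data consist of at most $T$ independent triples $(S_t,A_t,R_t)$, together with uninformative final states. Except with probability $T^{K+1}h^{dK}\leq1/4$, no cell contains more than $K$ of the triples.

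On this event, the averaged likelihood factors over cells. Expand the factor of a cell $B$ in powers of $\pm Z_B$. Even powers do not depend on the sign. An odd power requires an observation with action $1$, whose probability contributes $(1+U_B)/2$. The corresponding term has the form $\pm Z_B(1+U_B)g(U_B)$ with $\deg g\leq K$, and has mean zero. So the two data distributions are within total variation distance $1/4$.

Finally, $Q^*(0,1)=3H/4\pm\gamma H\int Z\phi$. By the law of large numbers, $\int Z\phi\geq c_dh\mathbb E[Z]/2$ with probability tending to one. Lemma \ref{lem:fuzzy} gives $\epsilon^*\gtrsim Hh\gtrsim HT^{-1/d-\eta}$.

\section{Proof of Theorem \ref{thm:margin}}\label{sec:pfmargin}

Let $p\equiv1$, let $\pi$ and the initial state be uniform, and let the noise be independent standard normal. The triples are again independent for every $\ell$, and
\begin{equation}
Q^*(s,a)=r(s,a)+\gamma H\int\max_{a'}r(y,a')dy.
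\label{eq:iid}
\end{equation}
Take $1/h=\lceil T^{1/(d+2)}\rceil$.

\textbf{First claim.} Start from $r(s,a)=1/2+a/4$, and add a function $g\geq0$ to $r(\cdot,1)$. The Kullback--Leibler divergence between the two data distributions is at most $T\int g^2/4$. It is at most $1/16$ both for $g=T^{-1/2}/2$ and for $g=\phi\mathbf 1_B$ with a single cell $B$. By \eqref{eq:iid}, these choices change $Q^*$ at some point by at least $HT^{-1/2}/2$ and $h/4$, respectively. The gap is at least $1/2$ in all cases. Pinsker's inequality and Lemma \ref{lem:fuzzy} give the claim.

\textbf{Second claim.} If $\kappa=d=1$, it follows from the first claim. So assume $\kappa\leq1$ and $\kappa<d$. We follow the approach of \cite{lns,cailow}. Let $K=\lceil\ln T\rceil$, and select $n_a=\lfloor h^{-d}(h/(2dK))^\kappa\rfloor$ cells. Set $r(s,1)=1/2+Z(s)\phi(s)/K$ on these cells, and $r=1/2$ for all other states and actions.

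The variables $Z_B$ are independent, with $\mathbb P(Z_B=j)=2^{1-2K}\binom{2K}{K+j}$. Here $j$ ranges over the even integers in $[-K,K]$ under one prior, and over the odd ones under the other. In each cell, the set $\{0<\phi\leq t\}$ has volume at most $h^d\min\{1,2dt/h\}$. So the probability in Assumption \ref{ass:margin} is at most $n_ah^d(2dKt/h)^\kappa\leq t^\kappa$.

Up to sign, the difference between the two expectations of a function of $Z_B$ is $2^{1-2K}$ times its central difference of order $2K$ at zero. Hence all moments of order below $2K$ agree. The second difference of $j\mapsto\max\{j,0\}$ is $\mathbf 1(j=0)$. Thus the two means of $\max\{Z_B,0\}$ differ by
\begin{equation*}
2^{1-2K}\binom{2K-2}{K-1}\geq\frac1{4K}.
\end{equation*}
The sum of these $n_a$ variables has standard deviation at most $K\sqrt{n_a}=o(n_a/K)$. By \eqref{eq:iid}, the values of $Q^*(0,1)$ are separated as in Lemma \ref{lem:fuzzy}, with $\delta\asymp Hh^{d+1}n_a/K^2\gtrsim Hh^{1+\kappa}/K^3$.

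Now condition on the states and actions, whose law is the same under both priors. With probability $1-o(1)$, each cell has at most $16Th^d$ observations. A selected cell then has a sufficient statistic with law $N(\vartheta,1)$, where $\vartheta$ is a known multiple of $Z_B$ and $|\vartheta|\leq1$. Its mixture density relative to $N(0,1)$ is $\sum_j\mathbb E[\vartheta^j]\mathrm{He}_j/j!$, where the Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. The total variation distance for one cell is therefore at most $(\sum_{j\geq2K}1/j!)^{1/2}=o(1/T)$. Summing over $n_a\leq T$ cells and applying Lemma \ref{lem:fuzzy} proves the claim.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:pfupper}

For $\ell=\infty$, Assumption \ref{ass:main}(e) shows that the first state of each fragment, given the earlier fragments, has a law within total variation distance $(1-c)^{2\ln T/c}\leq T^{-2}$ of $f_\pi$. At a cost of $1/T$ in probability, we may thus assume that the fragments are independent and stationary.

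Every block of level $i$ has $\mu(B)\geq c\pi_0h_i^d$. We repeatedly use the following consequence of Assumption \ref{ass:main}(c):
\begin{equation}
s\mapsto\int p(y|s,a)g(y)dy\quad\text{is }C_p\norm g_\infty\text{-Lipschitz}.
\label{eq:smoothing}
\end{equation}

The operator $\Pi$ averages within level $0$ blocks, and $\Pi^2=\Pi E_2=E_2\Pi=\Pi$. For any level $0$ function $u$, \eqref{eq:widths} and \eqref{eq:smoothing} show that the maps
\begin{equation*}
q\mapsto u+(I-\Pi)\T q,\qquad q\mapsto u+(I-\Pi)\T_\nu q
\end{equation*}
are contractions with factor at most $1/2$ in the supremum norm. Denote their fixed points by $q^u$ and $q^u_\nu$. Both have norm at most $2(\norm u_\infty+R)$. For any constant $z$,
\begin{equation}
\|q^u-q^{u'}\|_\infty\leq2\norm{u-u'}_\infty,\qquad q^{u+z}=q^u+z,\qquad q^{\Pi Q^*}=Q^*.
\label{eq:stable}
\end{equation}
Moreover, $\Pi q^u_\nu=u$, and the Bellman residual
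\begin{equation*}
F^u_\nu:=\T_\nu q^u_\nu-q^u_\nu=\Pi\T_\nu q^u_\nu-u
\end{equation*}
has level $0$. The next two lemmas bound the errors of the two stages. They are proved in the subsections below.

\begin{lem}\label{lem:stage1}
With probability at least $1-T^{-2}$, $\norm{\hat q^u-q^u}_\infty\lesssim h_1$ for all $u\in\mathcal U$.
\end{lem}

\begin{lem}\label{lem:stage2}
With probability at least $1-T^{-2}$, $\|\hat F^u_\nu-F^u_\nu\|_\infty\leq\delta_1$ for all $u\in\mathcal U$ and $\nu\in\mathcal V_u$, where $\delta_1\asymp h_2^J+N\sqrt{\ln T/n}$.
\end{lem}

Assume both conclusions. Since $\T q^u_\nu\geq\T_\nu q^u_\nu\geq q^u_\nu+\min F^u_\nu$, iterating $\T$ gives $Q^*\geq q^u_\nu+H\min F^u_\nu$. Applying $\Pi$ and maximizing over $(u,\nu)$, we get
\begin{equation}
\hat w\leq\Pi Q^*+H\delta_1.
\label{eq:wupper}
\end{equation}

For the reverse inequality, let $z=\inf Q^*$ and $q^*=Q^*-z$, so that $\T q^*-q^*=z/H$. By Lemma \ref{lem:span}, some $u\in\mathcal U$ is within $1/T$ of $\Pi q^*$. By \eqref{eq:stable} and Lemma \ref{lem:stage1}, $\norm{\hat q^u-q^*}_\infty\lesssim h_1$.

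If $\kappa\leq1$, let $\nu$ be the greedy policy of $\hat q^u$. Then $\Delta(s,\nu(s))\lesssim h_1$ everywhere, and Assumption \ref{ass:margin} gives
\begin{equation*}
0\leq\T q^*-\T_\nu q^*\leq\delta_2,\qquad\delta_2\lesssim h_1^{1+\kappa}.
\end{equation*}
If $\kappa>1$, the constant policy from Lemma \ref{lem:constant} satisfies this with $\delta_2=0$.

In both cases, the contraction defining $q^u_\nu$ moves $q^*$ by at most $1/T+\delta_2$. So $\norm{q^u_\nu-q^*}_\infty\leq2/T+2\delta_2$, and $F^u_\nu\geq z/H-5\delta_2-4/T$. Hence
\begin{equation}
\hat w\geq\Pi Q^*-H(\delta_1+5\delta_2+5/T).
\label{eq:wlower}
\end{equation}

The function $\hat w$ is a maximum of functions with oscillation at most $C_Q$. Thus $0\leq\hat w-\hat z\leq C_Q$, and $\norm{\hat u+\hat z-\hat w}_\infty\leq1/T$. Combining Lemma \ref{lem:stage1}, \eqref{eq:stable}, \eqref{eq:wupper} and \eqref{eq:wlower},
\begin{equation*}
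\|\hat Q-Q^*\|_\infty\leq\|\hat q^{\hat u}-q^{\hat u}\|_\infty+2\norm{\hat u+\hat z-\Pi Q^*}_\infty\lesssim h_1+H(\delta_1+\delta_2).
\end{equation*}
Finally, $h_1\lesssim T^{-1/(d+2)}\ln T$. Since $J\leq d$, we also have $\delta_1\lesssim(T^{-J/d}+T^{-1/2})\ln^4T$. As $J/d\geq\min\{\ell_*/d,1/2\}$, Theorem \ref{thm:upper} follows.

\subsection{Concentration of block averages}

We write $\norm\cdot_1$ and $\norm\cdot_2$ for the norms of $L^1(\mu)$ and $L^2(\mu)$. The symbols $\norm\cdot_1,\norm\cdot_2,\norm\cdot_\infty$ also denote the induced operator norms, and $\norm\cdot_{2\to\infty}$ is the operator norm from $L^2(\mu)$ to the supremum norm.

\begin{lem}\label{lem:blocks}
Let $i\in\{1,2\}$, and let $Y$ be a fixed label with $|Y|\leq C_*(1+\sum_{j<J}|W_j|)$ for a constant $C_*$. Let $\xi$ be the level $i$ function with values $\xi_B=\hat E_i[Y](B)-\mathbb E[Y|X_0\in B]$, and let $\Gamma$ be a fixed linear operator on level $i$ functions. For any constant $\alpha$ and large $T$, with probability at least $1-T^{-\alpha}$,
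\begin{equation*}
\norm\xi_\infty\lesssim\sqrt{\frac{\ln T}{nh_i^d}},\qquad\norm{\Gamma\xi}_\infty\lesssim\norm\Gamma_{2\to\infty}\sqrt{\frac{\ln T}n}.
\end{equation*}
The implied constants may depend on $\alpha$ and $C_*$.
\end{lem}
\begin{proof}
There are at most $T$ blocks, and $n\mu(B)\gtrsim\ln^2T$. By the Chernoff bound, every block contains at least $n\mu(B)/2$ initial pairs, except with probability $Te^{-\Omega(\ln^2T)}$.

Condition on the blocks of all initial pairs, on this event. The variables $\xi_B$ are then independent, centered, and subgaussian with parameters $O(1/(n\mu(B)))$. A coordinate $\sum_Ba_B\xi_B$ of $\Gamma\xi$ is therefore subgaussian with parameter of order
\begin{equation*}
\frac1n\sum_B\frac{a_B^2}{\mu(B)}\leq\frac1n\norm\Gamma_{2\to\infty}^2.
\end{equation*}
A union bound over the coordinates gives both claims.
\end{proof}

We apply this lemma conditionally on the earlier batches. The number of applications is polynomial in $T$, so a large enough constant $\alpha$ covers all of them.

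\subsection{Proof of Lemma \ref{lem:stage1}}

Let $C_1=3C_Q+2R$, so that $\norm{q_0-q^u}_\infty\leq C_1$. Suppose that $\norm{q_i-q^u}_\infty\leq C_1$. By Lemma \ref{lem:blocks} and \eqref{eq:widths}, the block average in \eqref{eq:stage1} is within $O(h_1)$ of $E_1\T q_i$. By \eqref{eq:smoothing}, the latter is within $O(h_1)$ of $\T q_i$. Hence
\begin{equation*}
\norm{q_{i+1}-q^u}_\infty\leq\frac12\norm{q_i-q^u}_\infty+O(h_1).
\end{equation*}
For large $T$, this preserves the bound $C_1$. After $N$ steps, the error is at most $C_1/T+O(h_1)$.

\subsection{Proof of Lemma \ref{lem:stage2}}

Condition on the first stage, and fix $(u,\nu)$. Write $q=q^u_\nu$, $F=F^u_\nu$ and $\bar v=E_2q$. Let $P$ be the linear part of $\T_\nu$, including the factor $\gamma$. Define
\begin{equation*}
G=P(I-E_2),\qquad g_j(v)=E_2G^j\T_\nu v,\qquad\mathcal Bv=\sum_{j<J}g_j(v).
\end{equation*}
The map $\mathcal B$ is affine on level $2$ functions, with linear part
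\begin{equation}
M=E_2P\sum_{j<J}\left((I-E_2)P\right)^j.
\label{eq:M}
\end{equation}

\textbf{Step 1: bias.} Since $F$ has level $0$, $(I-E_2)q=(I-E_2)\T_\nu q$. Therefore $\T_\nu q=\T_\nu\bar v+G\T_\nu q$. Iterate this identity $J$ times and apply $E_2$. This gives
\begin{equation}
\mathcal B\bar v=\bar v+F+b,\qquad b=-E_2P\left((I-E_2)P\right)^{J-1}(I-E_2)\T_\nu q.
\label{eq:bias}
\end{equation}
By \eqref{eq:smoothing}, $\norm{(I-E_2)P}_\infty\leq C_ph_2$ and $\norm{(I-E_2)\T_\nu q}_\infty\lesssim h_2$. Hence $\norm b_\infty\lesssim h_2^J$.

\textbf{Step 2: error recursion.} Importance weighting gives $\mathbb E[\rho_jg(X_j)|X_0]=P^jg(X_0)$ for every bounded $g$. Thus \eqref{eq:stage2} reads
\begin{equation}
\hat g_{i,j}=E_2P^j\T_\nu v_i-\sum_{k<j}E_2P^{j-k}\hat g_{i,k}+\xi_{i,j},
\label{eq:noisy}
\end{equation}
where $\xi_{i,j}$ is the sampling error of its batch, as in Lemma \ref{lem:blocks}.

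By induction on $j$, $P^j=G^j+\sum_{k<j}P^{j-k}E_2G^k$. So the functions $g_j(v_i)$ satisfy \eqref{eq:noisy} without the noise. Subtracting and solving the triangular system, we obtain
\begin{equation*}
\sum_{j<J}\hat g_{i,j}=\mathcal Bv_i+\zeta_i,\qquad\zeta_i=\sum_{j<J}\Lambda_j\xi_{i,j}.
\end{equation*}
Here each $\Lambda_j$ is a signed sum of at most $2^J$ products of operators $E_2P^k$, with fewer than $J$ factors $P$ in each product.

Let $e_i=v_i-\bar v$. From \eqref{eq:stage2b}, \eqref{eq:bias} and $\Pi\bar v=u$,
\begin{equation}
e_{i+1}=(I-\Pi)(Me_i+b+\zeta_i),\qquad\hat F^u_\nu-F=\Pi(Me_N+b+\zeta_N).
\label{eq:error}
\end{equation}
With $\Gamma_t=\Pi(M(I-\Pi))^t$, this yields
\begin{equation}
\hat F^u_\nu-F=\Gamma_NMe_0+\sum_{i=0}^N\Gamma_{N-i}b+\sum_{i=0}^N\sum_{j<J}\Gamma_{N-i}\Lambda_j\xi_{i,j}.
\label{eq:expansion}
\end{equation}

\textbf{Step 3: operator bounds.} The sum in \eqref{eq:M} has supremum operator norm at most $2$. Using \eqref{eq:smoothing},
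\begin{equation}
\norm M_\infty\leq2,\qquad\max\{\norm{(I-\Pi)M}_\infty,\norm{(I-E_0)M}_\infty\}\leq2C_ph_0\leq\frac12.
\label{eq:supnorm}
\end{equation}
Consequently $\norm{\Gamma_t}_\infty\leq8\cdot2^{-t}$.

By stationarity and Assumption \ref{ass:main}(d),
\begin{equation*}
\norm{Pg}_1\leq\int f_\pi(y)|g(y,\nu(y))|dy\leq\norm g_1/\pi_0.
\end{equation*}
Hence $\norm M_1\leq(2/\pi_0)^J$. Every linear operator $\Gamma$ on level $2$ functions satisfies Schur's inequality $\norm\Gamma_2^2\leq\norm\Gamma_1\norm\Gamma_\infty$. It follows that $\norm M_2\lesssim1$ and $\norm{\Lambda_j}_2\lesssim1$. By \eqref{eq:widths} and \eqref{eq:supnorm}, it also follows that
\begin{equation*}
\norm{(I-E_0)M}_2^2\leq2(2/\pi_0)^J\cdot2C_ph_0\leq\frac14.
\end{equation*}

The lower bound on the block masses shows that $\norm\Pi_{2\to\infty}$ and $\norm{E_0}_{2\to\infty}$ are at most the constant $1/(c\pi_0h_0^d)$. Now write
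\begin{equation*}
\Gamma_{t+1}M=\Gamma_tM(I-E_0)M+\Gamma_tM(E_0-\Pi)M.
\end{equation*}
Since $\norm{\Gamma_tM}_\infty\leq16$, this gives
\begin{equation*}
\norm{\Gamma_{t+1}M}_{2\to\infty}\leq\frac12\norm{\Gamma_tM}_{2\to\infty}+O(1).
\end{equation*}
So these norms are bounded uniformly in $t$. As $\Gamma_0=\Pi$, $\Gamma_{t+1}=\Gamma_tM(I-\Pi)$ and $\norm{I-\Pi}_2\lesssim1$, we conclude that
\begin{equation}
\sup_{t,j}\norm{\Gamma_t\Lambda_j}_{2\to\infty}\lesssim1.
\label{eq:l2}
\end{equation}

\textbf{Step 4: noise.} We first check, by induction over the batches, that Lemma \ref{lem:blocks} applies. Initially $\norm{e_0}_\infty\leq C_1$. Suppose that all earlier noise terms have supremum norm below a sufficiently small constant. Then \eqref{eq:error} and \eqref{eq:supnorm} give $\norm{e_i}_\infty\leq C_1+1$, and \eqref{eq:noisy} gives $\norm{\hat g_{i,k}-g_k(v_i)}_\infty\leq1$ for the terms already computed.

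Since $\rho_j\leq\pi_0^{-J}$, the next label satisfies the condition of Lemma \ref{lem:blocks} with a fixed $C_*$. That lemma gives $\norm{\xi_{i,j}}_\infty\lesssim(\ln T)^{-1/2}$, which continues the induction for large $T$.

The operators $\Gamma_{N-i}\Lambda_j$ do not depend on the data of the second stage. By \eqref{eq:l2}, the second claim of Lemma \ref{lem:blocks} gives $\norm{\Gamma_{N-i}\Lambda_j\xi_{i,j}}_\infty\lesssim\sqrt{\ln T/n}$. The three terms in \eqref{eq:expansion} are therefore $O(1/T)$, $O(h_2^J)$ and $O(N\sqrt{\ln T/n})$. A union bound over the batches and the pairs $(u,\nu)$ proves the lemma.

\end{document}
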